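\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}

\title{An Explicit Potential for Learned Stepsizes in\\ Stochastic Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Descent with Online Learning (SGDOL), due to Zhuang, Cutkosky, and Orabona, converges on smooth non-convex functions at a rate that adapts to the unknown noise in the gradients. Its analysis goes through surrogate losses, a regret theorem for constrained online convex optimization, and the tuning of a comparator. In this paper, we give a short, self-contained proof that needs none of the three. The stepsize is, up to scaling, a clipped ratio $B/V$ of two running sums. We show that $B^2/V$ plus a multiple of the objective grows only logarithmically in expectation, and the rate then follows from the Cauchy--Schwarz inequality. The argument halves the coefficient of the logarithm in the original bound and also covers per-coordinate stepsizes.
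\end{abstract}

\section{Introduction}

Stochastic Gradient Descent (SGD) minimizes a function $f$ by repeating the update
\begin{equation}
\label{eq:sgd}
\bx_{t+1}=\bx_t-\eta_t\bg_t,
\end{equation}
where $\bg_t$ is a noisy gradient of $f$ at $\bx_t$. The right stepsize $\eta_t$ depends on the noise. On a smooth function, a constant stepsize drives the average squared gradient norm to zero at rate $1/T$ if the gradients are exact. If they have variance $\sigma^2$, a stepsize of order $1/(\sigma\sqrt T)$ gives the rate $\sigma/\sqrt T$. However, $\sigma$ is rarely known and need not stay fixed during a run.

\citet{ZCO19} addressed this difficulty with SGDOL. The algorithm draws a second noisy gradient in each round, uses the pair to build a convex loss for the stepsize, and feeds these losses to Follow The Regularized Leader (FTRL). Their main result, Theorem~4, gives the rate $1/T+\sigma/\sqrt T$ up to logarithmic factors, with no knowledge of $\sigma$.

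In this paper, we prove that theorem, for the same algorithm and with smaller constants, \emph{without online learning}. We never use the fact that the stepsize minimizes anything. Instead, we work with its closed form, a clipped ratio $B/V$ of two running sums, and make three observations. First, what the objective loses in a step is essentially what $B^2/V$ gains, as one sees by expanding a square. Second, clipping can only improve the guaranteed expected decrease, so the constraint on the stepsize can be left out of the potential. Third, the expectation of $B$ is the quantity we want to bound, so the Cauchy--Schwarz inequality turns a bound on $B^2/V$ into a rate.

After reviewing earlier work (Section~\ref{sec:rel}), we fix the setting and recall the algorithm (Section~\ref{sec:def}). We then bound the growth of the potential (Section~\ref{sec:pot}) and deduce the rates for global and per-coordinate stepsizes (Sections~\ref{sec:rate} and~\ref{sec:coord}). Section~\ref{sec:conc} closes with two questions.

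\section{Related Work}
\label{sec:rel}

The rates of tuned SGD on smooth non-convex functions are due to \citet{GL13}. \citet{LO19} and \citet{WWB19} showed that AdaGrad stepsizes adapt to the noise. As in the latter work, we will at one point trade a random denominator for one determined by the past.

The only earlier proof of the SGDOL guarantee known to us is that of \citet{ZCO19}; the thesis of \citet{Z22} follows the same approach. It reduces convergence to regret on surrogate losses, invokes the FTRL regret theorem of \citet{M17} with time-varying norms, bounds the resulting sum by an integral, and optimizes over the comparator. It ends with a quadratic inequality, which we reach by a shorter route and solve in the same way. Later work on learning stepsizes online, such as \citet{JKM25} and \citet{ZGYU26}, concerns different algorithms.

The technique closest to ours comes from least squares, where recursions for quantities like $B^2/V$ are classical \citep{LW82}. Our identity~\eqref{eq:identity} is a one-parameter, one-step form of the ridge regression identity of \citet{AW01} and \citet[Theorem~1]{ZV09}. Moreover, Corollary~1 of \citet{ZV09} combines that identity with clipping and a telescoping logarithm, and we follow this pattern. There, the \emph{prediction} is clipped, which never increases the loss. In SGDOL the \emph{coefficient} is clipped, which can increase the realized loss and is harmless only in conditional expectation. Our contribution is to see that this is enough, and that it gives a direct analysis of SGDOL. No result from these papers is needed below.

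\section{Definitions and Assumptions}
\label{sec:def}

Vectors are in bold and $\|\cdot\|$ is the Euclidean norm. The objective $f:\R^d\to\R$ has a finite infimum $f^\star$, the starting point $\bx_1$ is fixed, and $\Delta=f(\bx_1)-f^\star$. In round $t$, an oracle returns two noisy gradients $\bg_t$ and $\bg'_t$ at $\bx_t$. We write $\E_t$ for the expectation conditioned on everything drawn before round $t$. The assumptions are those of \citet{ZCO19}.

\medskip\noindent
\textbf{H1:}\quad Conditionally on the past, $\bg_t$ and $\bg'_t$ are independent and both have mean $\nabla f(\bx_t)$.

\smallskip\noindent
\textbf{H2:}\quad The conditional variance $\sigma_t^2=\E_t[\|\bg_t-\nabla f(\bx_t)\|^2]$, which may be random, is finite.

\smallskip\noindent
\textbf{H3:}\quad $\|\bg_t\|\le L$ and $\|\bg'_t\|\le L$.

\smallskip\noindent
\textbf{H4:}\quad $f$ is differentiable and $\nabla f$ is $M$-Lipschitz.

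\medskip\noindent
Integrating the gradient along a segment, (\textbf{H4}) gives
\begin{equation}
\label{eq:smooth}
f(\by)-f(\bx)\le\langle\nabla f(\bx),\by-\bx\rangle+\frac M2\|\by-\bx\|^2,
\end{equation}
while (\textbf{H1}) and (\textbf{H2}) give
\begin{equation}
\label{eq:moments}
\E_t[\langle\bg_t,\bg'_t\rangle]=\|\nabla f(\bx_t)\|^2,
\qquad
\E_t[\|\bg_t\|^2]=\|\nabla f(\bx_t)\|^2+\sigma_t^2~.
\end{equation}
\citet{ZCO19} require independence both in (\textbf{H1}) and in their algorithm, but spell it out through the first identity in~\eqref{eq:moments}. The Appendix gives the short modification that proves their bound if only this identity is assumed in place of independence.

\paragraph{The algorithm.}
Fix any $\alpha>0$ and define, for $t\ge0$,
\[
B_t=\alpha+\sum_{j=1}^t\langle\bg_j,\bg'_j\rangle,
\qquad
V_t=\alpha+\sum_{j=1}^t\|\bg_j\|^2~.
\]
SGDOL with FTRL runs~\eqref{eq:sgd} with the $\eta_t\in[0,2/M]$ that minimizes
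\[
\frac{M\alpha}{2}\Big(\eta-\frac1M\Big)^2+\sum_{j<t}\Big(\frac{M\eta^2}{2}\|\bg_j\|^2-\eta\langle\bg_j,\bg'_j\rangle\Big)
=\frac M2V_{t-1}\eta^2-B_{t-1}\eta+\frac{\alpha}{2M}~.
\]
In closed form,
\begin{equation}
\label{eq:step}
\eta_t=\frac{u_t}{M},
\qquad
u_t=\max\{0,\min\{w_t,2\}\},
\qquad
w_t=\frac{B_{t-1}}{V_{t-1}}~.
\end{equation}
Over a finite horizon, the iterates and the two sums are bounded and $V_t\ge\alpha$. Hence, all the expectations below are finite.

\section{The Potential}
\label{sec:pot}

To see where the potential comes from, note that the partial derivatives of $B^2/V$ are $2w$ and $-w^2$, where $w=B/V$. So, to first order, round $t$ increases $B^2/V$ by $2w_t\langle\bg_t,\bg'_t\rangle-w_t^2\|\bg_t\|^2$. In expectation, this is exactly the decrease of $2Mf$ that~\eqref{eq:smooth} guarantees for the stepsize $w_t/M$. This suggests tracking
\[
\Phi_t=2M\big(f(\bx_{t+1})-f^\star\big)+\frac{B_t^2}{V_t}~.
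\]
The next theorem says that the higher-order terms and the clipping together cost only a logarithm.

\begin{thm}
\label{thm:pot}
Assume \textnormal{(\textbf{H1}--\textbf{H4})}. Then, for every $t\ge1$, SGD with the stepsizes~\eqref{eq:step} satisfies
\[
\E_t[\Phi_t-\Phi_{t-1}]\le5L^2\,\E_t\Big[\ln\frac{V_t}{V_{t-1}}\Big]~.
\]
\end{thm}

\begin{proof}
Drop the index from $\bg_t,\bg'_t,u_t,w_t$, and write $\bh=\nabla f(\bx_t)$, $B=B_{t-1}$, $V=V_{t-1}$. The quantities $u,w,\bh,B,V$ are determined by the past. For $v\in\R$, let
\[
R(v)=\E_t[\|\bh-v\bg\|^2]=(1-v)^2\|\bh\|^2+v^2\sigma_t^2~.
\]
Clipping to $[0,2]$ increases neither the distance from $0$ nor the distance from $1$, and leaves both at most $2$. Hence,
\begin{equation}
\label{eq:clip}
R(u)\le R(w)
\qquad\text{and}\qquad
R(u)\le4\,\E_t[\|\bg\|^2]~.
\end{equation}

For the first term of the potential, \eqref{eq:smooth} gives
\begin{equation}
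\label{eq:descent}
2M\,\E_t[f(\bx_{t+1})-f(\bx_t)]
\le\E_t\big[u^2\|\bg\|^2-2u\langle\bh,\bg\rangle\big]
=R(u)-\|\bh\|^2~.
\end{equation}
For the second term, substituting $B=wV$, $B_t=wV+\langle\bg,\bg'\rangle$, and $V_t=V+\|\bg\|^2$ gives
\begin{equation}
\label{eq:identity}
\frac{B_t^2}{V_t}-\frac{B^2}{V}
=\frac{V}{V_t}\Big(2w\langle\bg,\bg'\rangle-w^2\|\bg\|^2\Big)+\frac{\langle\bg,\bg'\rangle^2}{V_t}~.
\end{equation}
Since $V_t$ does not involve $\bg'$, under $\E_t$ we can use (\textbf{H1}) to replace $\bg'$ by $\bh$ in the parenthesis, which becomes $\|\bh\|^2-\|\bh-w\bg\|^2$. By (\textbf{H3}), we have $V\le V_t\le V+L^2$ and $\langle\bg,\bg'\rangle^2\le L^2\|\bg\|^2$, so
\begin{equation}
\label{eq:ratio}
\E_t\Big[\frac{B_t^2}{V_t}-\frac{B^2}{V}\Big]
\le\|\bh\|^2-\frac{V}{V+L^2}\,R(w)+L^2\,\E_t\Big[\frac{\|\bg\|^2}{V_t}\Big]~.
\end{equation}

Now add~\eqref{eq:descent} and~\eqref{eq:ratio}. Using the two inequalities in~\eqref{eq:clip} in turn, and $V_t\le V+L^2$ again,
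\[
\E_t[\Phi_t-\Phi_{t-1}]
\le\frac{L^2}{V+L^2}\,R(u)+L^2\,\E_t\Big[\frac{\|\bg\|^2}{V_t}\Big]
\le5L^2\,\E_t\Big[\frac{\|\bg\|^2}{V_t}\Big]~.
\]
Finally, $\|\bg\|^2/V_t=1-V/V_t\le\ln(V_t/V)$.
\end{proof}

\section{SGDOL: The Rate from Cauchy--Schwarz}
\label{sec:rate}

We are ready to state the main result.

\begin{thm}
\label{thm:main}
Assume \textnormal{(\textbf{H1}--\textbf{H4})}, let $\alpha>0$ and $T\ge1$, and set
\[
S=\sum_{t=1}^T\E[\sigma_t^2],
\qquad
\Lambda=\ln\Big(1+\frac{L^2T}{\alpha}\Big),
\qquad
Q=\alpha+2M\Delta+5L^2\Lambda~.
\]
Then, for $k$ uniform on $\{1,\dots,T\}$ and independent of the run, SGD with the stepsizes~\eqref{eq:step} satisfies
\[
\E\big[\|\nabla f(\bx_k)\|^2\big]\le\frac{Q-\alpha+\sqrt{QS}}{T}~.
\]
\end{thm}

Let us first compare this with the original statement. Splitting the square root and enlarging $5L^2\Lambda$ to $10L^2\Lambda$, we obtain
\[
\E\big[\|\nabla f(\bx_k)\|^2\big]
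\le\frac{2M}{T}\Big(\Delta+\frac{5L^2}{M}\Lambda\Big)
+\frac1T\sqrt{2MS\Big(\Delta+\frac{\alpha}{2M}\Big)}
+\frac1T\sqrt{10L^2S\Lambda},
\]
which is exactly Theorem~4 of \citet{ZCO19}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\Phi_0=2M\Delta+\alpha$ and $\ln(V_T/V_0)\le\Lambda$. So, taking expectations in Theorem~\ref{thm:pot} and summing over $t$,
\[
\E\big[B_T^2/V_T\big]\le\E[\Phi_T]\le Q~.
\]
Let $X=\alpha+\sum_{t=1}^T\E[\|\nabla f(\bx_t)\|^2]$. By~\eqref{eq:moments}, $\E[B_T]=X$ and $\E[V_T]=X+S$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
X^2\le\E\big[B_T^2/V_T\big]\,\E[V_T]\le Q\,(X+S)~.
\end{equation}
If $X>Q$, this gives $(X-Q)^2\le X(X-Q)\le QS$. So, in all cases, $X\le Q+\sqrt{QS}$. It remains to note that $\E[\|\nabla f(\bx_k)\|^2]=(X-\alpha)/T$.
\end{proof}

\section{Per-coordinate Stepsizes}
\label{sec:coord}

The per-coordinate variant of SGDOL keeps the sums $B_{t,i}=\alpha+\sum_{j\le t}g_{j,i}g'_{j,i}$ and $V_{t,i}=\alpha+\sum_{j\le t}g_{j,i}^2$ for each coordinate $i$. It computes $u_{t,i}$ from them as in~\eqref{eq:step} and sets $x_{t+1,i}=x_{t,i}-u_{t,i}g_{t,i}/M$. The corresponding assumptions are the following.

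\medskip\noindent
\textbf{H2':}\quad The conditional variances $\sigma_{t,i}^2=\E_t[(g_{t,i}-\nabla f(\bx_t)_i)^2]$ are finite.

\smallskip\noindent
\textbf{H3':}\quad $|g_{t,i}|\le L_i$ and $|g'_{t,i}|\le L_i$.

\medskip\noindent
Theorem~8 of \citet{ZCO19} has one bound for a single coordinate and another for the whole gradient. They follow from the cases $|I|=1$ and $|I|=d$ of the next statement.

\begin{thm}
\label{thm:coord}
Assume \textnormal{(\textbf{H1}, \textbf{H2'}, \textbf{H3'}, \textbf{H4})} and let $Q=d\alpha+2M\Delta+5\sum_{i=1}^dL_i^2\ln(1+L_i^2T/\alpha)$. Then, for every nonempty $I\subseteq\{1,\dots,d\}$, the per-coordinate variant satisfies
\[
\sum_{t=1}^T\sum_{i\in I}\E\big[\nabla f(\bx_t)_i^2\big]\le Q-|I|\alpha+\sqrt{QS_I},
\qquad\text{where}\quad
S_I=\sum_{t=1}^T\sum_{i\in I}\E[\sigma_{t,i}^2]~.
\]
\end{thm}

\begin{proof}
Take $\Phi_t=2M(f(\bx_{t+1})-f^\star)+\sum_{i=1}^dB_{t,i}^2/V_{t,i}$. In round $t$, let $h_i=\nabla f(\bx_t)_i$ and $R_i(v)=\E_t[(h_i-vg_{t,i})^2]$. By~\eqref{eq:smooth}, inequality~\eqref{eq:descent} holds with right-hand side $\sum_i(R_i(u_{t,i})-h_i^2)$. Inequalities~\eqref{eq:clip} and~\eqref{eq:ratio} use only the assumptions on the oracle, so they hold in each coordinate with $R_i$ and $L_i$. Adding them as before,
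\[
\E_t[\Phi_t-\Phi_{t-1}]\le5\sum_{i=1}^dL_i^2\,\E_t\Big[\ln\frac{V_{t,i}}{V_{t-1,i}}\Big],
\]
and therefore $\E[\Phi_T]\le Q$. Let $X=\E[\sum_{i\in I}B_{T,i}]$, which by (\textbf{H1}) is $|I|\alpha$ plus the sum we want to bound. The Cauchy--Schwarz inequality gives
\[
X^2\le\E\Big[\sum_{i\in I}\frac{B_{T,i}^2}{V_{T,i}}\Big]\,\E\Big[\sum_{i\in I}V_{T,i}\Big]\le Q\,(X+S_I),
\]
so $X\le Q+\sqrt{QS_I}$, as after~\eqref{eq:cs}.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}

The noise adaptivity of SGDOL follows from a one-step bound on $2Mf+B^2/V$ and the Cauchy--Schwarz inequality. This proof is specific to the stepsize~\eqref{eq:step}, whereas the reduction of \citet{ZCO19} accepts any online learner and remains the natural way to discover the rule. It would be interesting to know whether a similar potential can dispense with the bound on the noisy gradients, and whether the logarithm in Theorem~\ref{thm:main} is necessary for this algorithm.

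\appendix
\section{Appendix: Uncorrelated Gradients}

Suppose that independence in (\textbf{H1}) is weakened to $\E_t[\langle\bg_t,\bg'_t\rangle]=\|\nabla f(\bx_t)\|^2$. We show that Theorem~\ref{thm:main} then holds with $Q=\alpha+2M\Delta+9L^2\Lambda$, which still implies Theorem~4 of \citet{ZCO19}. We use the notation of the proofs of Theorems~\ref{thm:pot} and~\ref{thm:main}.

Let $q_t(v)=2vB_t-v^2V_t$. In the potential, replace $B_t^2/V_t=\max_{v\in\R}q_t(v)$ by
\[
P_t=\max_{v\in[0,2]}q_t(v)=q_t(u_{t+1}),\qquad P_0=\alpha~.
\]
The place of~\eqref{eq:ratio} is taken by the usual follow-the-leader stability estimate \citep[see, e.g.,][]{M17}, which here reads as follows. Put $e=\langle\bg,\bg'-u\bg\rangle$, so that $|e|\le3L\|\bg\|$ and $B_t-uV_t=V(w-u)+e$. For $v\in[0,2]$ we have $(v-u)(w-u)\le0$, hence
\[
q_t(v)-q_t(u)
=2(v-u)(B_t-uV_t)-V_t(v-u)^2
\le2(v-u)e-V_t(v-u)^2
\le\frac{e^2}{V_t}
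\le9L^2\ln\frac{V_t}{V}~.
\]
Also, $q_t(u)=P_{t-1}+2u\langle\bg,\bg'\rangle-u^2\|\bg\|^2$, so~\eqref{eq:moments} gives $\E_t[q_t(u)]=P_{t-1}+\|\bh\|^2-R(u)$. Therefore,
\[
\E_t[P_t-P_{t-1}]\le\|\bh\|^2-R(u)+9L^2\,\E_t\Big[\ln\frac{V_t}{V}\Big]~.
\]
Adding~\eqref{eq:descent}, which does not involve $\bg'$, and summing over $t$ yields $\E[P_T]\le Q$. Finally, at $v=X/(X+S)\in[0,1]$ we have $X^2/(X+S)=\E[q_T(v)]\le\E[P_T]$. Thus $X^2\le Q(X+S)$, and the proof ends as after~\eqref{eq:cs}.

\end{document}
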